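# Global Tracking without State Communication from Separable Control Contraction Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies trajectory tracking for a network of smooth input-affine systems with a complete sum-separable control-contraction metric of rate $\lambda$. The input directions must satisfy a geometric condition, which holds if they are Killing fields or have constant rank. Earlier global designs based on such metrics require locally structured multipliers or gains, and in general exchange states between neighbours. Both requirements are removed. Each node uses its own state, its own target trajectory, and a bound on the present and past target states of the nodes within four edges. From every initial condition, the Riemannian tracking error decays with overshoot $1+\varepsilon$ and rate $\lambda-\varepsilon$. The rate is $\lambda$ if the gains may grow with time. The gains are determined by local data and do not depend on the size of the network. If they may depend on it, two edges suffice instead of four. One edge does not suffice for locally bounded feedback with an overshoot that is uniform over targets.

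## I. Introduction

Contraction theory [4] deduces the convergence of pairs of solutions from a differential inequality on a Riemannian metric. Control-contraction metrics (CCMs) [3] turn this into a convex method for stabilizing all trajectories of a system. The resulting controller generally needs the whole state, which is a drawback in a large network.

Stein Shiromoto and Manchester [1] addressed this with metrics that are sums of one term per node. Their main theorem assumes that the input vector fields are Killing fields, and that the CCM inequality has multipliers depending only on neighbouring states. It produces a controller in which neighbours exchange their states. A controller without this exchange is obtained there only on compact sets. Stein Shiromoto, Revay and Manchester [2] extended the method to a prescribed communication graph, for almost all initial conditions. To avoid communication, they need differential gains that depend only on each node's own state. The existence of separable metrics is studied in [5]. For linear networks, controllers with a limited communication radius are analysed in [12].

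Another line of work dominates nonlinear interconnections by local nonlinear gains. It treats systems with matching conditions or triangular structure (see [6], [7], and the gain assignment of [8]). A CCM is not required to come with such a structure.

The contribution of this paper is to show that the separable metric is enough. Theorem 1 and Corollary 1 improve [1, Theorem 1] and [2, Theorem 1] as follows.

- No structure is assumed on multipliers or differential gains, and the Killing condition is weakened. The remaining hypotheses hold whenever a centralized controller can contract the distance of a complete separable metric.
- No node measures the state of another, and the estimate holds for all initial conditions.
- The overshoot in the metric is arbitrarily close to one, with gains that do not depend on the size of the network.

In exchange, each node needs a scalar bound on the nearby *target* states up to the current time, and its gain may be large. Since the target is prescribed, this bound involves no measurement.

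The difficulty is that a node with a small error cannot know that its neighbour has a large one. It may therefore fail to supply the gain that the CCM inequality demands, and the Riemannian energy can increase. The proof uses a non-separable Lyapunov function that ignores such nodes, and applies the CCM inequality along a shifted geodesic. This function is built from the closure of a max-type gain operator, a device from small-gain theory [9], [10]. No small-gain condition is imposed on the network. The existence proof for closed-loop solutions adapts an argument of Bressan, Cellina and Colombo [11].

*Outline.* Section II states the problem and recalls the geometry. Section III contains the main result and its proof. Section IV gives two examples that show its limits and separate it from [1], [2]. Section V concludes.

## II. Problem Formulation

*Notation.* The Euclidean norm, the induced matrix norm and the cardinality of a set are all written $|\cdot|$. The derivative of a matrix function $M$ along a vector field $v$ is $\partial_vM$. The nodes $1,\dots,N$ form an undirected graph, and $\mathscr N_r(i)$ is the set of nodes within $r$ edges of $i$, including $i$. A directed graph is treated by forgetting its orientations.

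Consider the network

$$\dot x_i=f_i(x)+B_i(x_i)u_i,\qquad x_i\in\mathbb R^{n_i},\quad u_i\in\mathbb R^{m_i}, \tag{1}$$

where $f_i$ and $B_i$ are smooth and $f_i$ depends only on the $x_j$ with $j\in\mathscr N_1(i)$. Unactuated nodes have $B_i\equiv0$. In stacked form, (1) reads $\dot x=f(x)+B(x)u$. A *target* is a solution $(x^*,u^*)$ on $[0,\infty)$ with $u^*$ measurable and locally bounded.

**Problem 1.** Given $\lambda>0$, find a constant $C$ and, for each target, a feedback law with the following properties.

P$_1$. From every initial condition, closed-loop solutions exist for all $t\ge0$ and satisfy

$$|x(t)-x^*(t)|\le Ce^{-\lambda t}|x(0)-x^*(0)|. \tag{2}$$

P$_2$. The only state measured by node $i$ is $x_i$.

In the corresponding problem of [1], node $i$ also measures the states of its neighbours.

*Preliminaries.* Standard facts of Riemannian geometry are taken from [13].

**Definition 1.** A metric is *sum-separable* if $M(x)=\mathtt{diag}(M_1(x_1),\dots,M_N(x_N))$, with each $M_i$ smooth, symmetric and positive definite. It is *complete* if each $M_i$ is a complete Riemannian metric. It is *bounded* if $\underline mI\preceq M(x)\preceq\overline mI$ for some constants $\underline m,\overline m>0$.

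Bounded metrics are complete. From now on $M$ is complete and sum-separable. Write $\|\delta\|^2=\delta^\top M(x)\delta$, and let $\mathtt{dist}$ denote the distance of $M$ or of $M_i$. A curve is a geodesic of $M$ exactly when its components are geodesics, and $\mathtt{dist}(x^*,x)^2=\sum_i\mathtt{dist}(x_i^*,x_i)^2$. By the Hopf–Rinow theorem, closed balls are compact, geodesics extend to $\mathbb R$, and minimal geodesics exist. The size of a state near node $i$ is measured by

$$\ell_i^r(x)=\max_{j\in\mathscr N_r(i)}\mathtt{dist}(0,x_j).$$

For a vector field $v$, define

$$Q_v(x,\delta)=\tfrac12\delta^\top\partial_vM(x)\,\delta+\delta^\top M(x)\tfrac{\partial v}{\partial x}(x)\,\delta . \tag{3}$$

This is half the Lie derivative of the metric. Hence, along any geodesic $c$,

$$\tfrac{d}{ds}\big[c'^\top M(c)v(c)\big]=Q_v(c,c'). \tag{4}$$

The basic CCM condition, in non-strict form, is

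$$B(x)^\top M(x)\delta=0\ \Longrightarrow\ Q_f(x,\delta)\le-\lambda\|\delta\|^2. \tag{5}$$

The *Killing condition* requires $Q_b\equiv0$ for each column $b$ of $B$.

In terms of $M=W^{-1}$, the hypotheses of [1, Theorem 1] are the Killing condition and

$$Q_f(x,\delta)<-\lambda\|\delta\|^2+\tfrac12\sum_i\rho_i(x)\,|B_i^\top M_i\delta_i|^2\qquad(\delta\ne0), \tag{6}$$

where $M$ is bounded and $\rho_i$ depends only on the states in $\mathscr N_1(i)$. They imply (5).

The matrix inequality of [2, Theorem 1] also implies (5). It is affine in $u$ and holds for all $u$, so it implies the Killing condition too. In [2], $B_i$ may depend on neighbouring states, but the off-diagonal blocks of the Killing condition exclude this dependence.

The distance may fail to be differentiable, so the following form of the first variation is needed. For $q=(x_i^*,x_i)$, let $E(q)=\frac12\mathtt{dist}(x_i^*,x_i)^2$. Let $\Xi(q)$ be the set of vectors

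$$\xi=(\xi^0,\xi^1)=\big(-M_i(x_i^*)c'(0),\ M_i(x_i)c'(1)\big),$$

where $c:[0,1]\to\mathbb R^{n_i}$ is a minimal geodesic from $x_i^*$ to $x_i$. The map $\Xi$ is locally bounded and has a closed graph. For $q$ and $q+h$ in a compact set, there is a constant $K$ such that

$$E(q+h)\le E(q)+\xi^\top h+K|h|^2\qquad\text{for all }\xi\in\Xi(q). \tag{7}$$

Indeed, half the energy of the curve $c(s)+(1-s)h^0+sh^1$ is an upper bound for $E(q+h)$. As a function of $h=(h^0,h^1)$, it has value $E(q)$ and gradient $\xi$ at $h=0$, and its Hessian is locally uniformly bounded.

Let $q(t)$ be absolutely continuous. Applying (7) with time increments of both signs gives, for almost every $t$,

$$\tfrac d{dt}E(q(t))=\xi^\top\dot q(t)\qquad\text{for all }\xi\text{ in the convex hull of }\Xi(q(t)). \tag{8}$$

## III. Decentralized Feedback from Sum-Separable Metrics

The *momentum* of a geodesic $\gamma$ of $M_i$ is the function $p(s)=B_i(\gamma(s))^\top M_i(\gamma(s))\gamma'(s)$.

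**Definition 2.** A complete sum-separable metric is *admissible with rate $\lambda>0$* if (5) holds and, for each $i$, the momentum of every geodesic of $M_i$ vanishes either nowhere or identically.

The second requirement says that a geodesic orthogonal to the input directions at one point remains orthogonal to them. For partitions of a manifold into submanifolds, this property is known as transnormality [14].

**Proposition 1.** *A complete sum-separable metric is admissible with rate $\lambda$ in each of the following cases.*

1. *It satisfies (5) and the Killing condition.*
2. *Each $B_i$ has constant rank, and (5) holds with $f+Bu$ in place of $f$ for every constant $u$. This is the non-strict form of the general CCM condition of [3].*
3. *For all $x(0)$, $x^*(0)$ and every constant $u^*$, some bounded input $u$ gives $\mathtt{dist}(x^*(t),x(t))\le e^{-\lambda t}\mathtt{dist}(x^*(0),x(0))$ for all small $t\ge0$.*

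*Proof.* In case 1, momenta are constant by (4).

In case 2, $u$ is arbitrary, so each $Q_b(x,\cdot)$ vanishes on the kernel of $B^\top M$. By constancy of the rank, the distance from $\delta_i$ to the kernel of $B_i^\top M_i$ is at most a locally bounded multiple of $|B_i^\top M_i\delta_i|$. Hence (4) gives $|p'|\le K|p|$ on each compact geodesic arc, and Grönwall's inequality applies in both directions.

In case 3, let $c:[0,1]\to\mathbb R^n$ be a geodesic of $M$ with $B^\top Mc'=0$ at $s=1$. Take it short enough that it is minimal and $\mathtt{dist}^2$ is smooth near $(c(0),c(1))$. Start $x^*$ at $c(0)$ and $x$ at $c(1)$. The right derivative of $\frac12\mathtt{dist}^2$ at $t=0$ does not involve $u$, and (4) yields

$$\int_0^1Q_f(c,c')\,ds-c'(0)^\top M(c(0))B(c(0))u^*\le-\lambda\|c'\|^2 .$$

Since $u^*$ is arbitrary, $B^\top Mc'=0$ at $s=0$. The zero set of a momentum is therefore both open and closed. Finally, if $B^\top M\delta=0$ at $x$, take $c(s)=\exp_x((s-1)h\delta)$, divide by $h^2$ and let $h\to0$. This gives (5). ∎

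Case 1 covers the hypotheses of [1] and [2], for any communication graph. Case 3 shows that admissibility is necessary even for a centralized controller to contract the distance.

The proposed feedback law is

$$u_i=u_i^*(t)-g_i(t,x_i)\,B_i(x_i)^\top M_i(x_i)\,c_i'(1), \tag{9}$$

where $c_i:[0,1]\to\mathbb R^{n_i}$ is a minimal geodesic from $x_i^*(t)$ to $x_i$. The *gain* $g_i$ is a scalar function that is measurable in $t$, continuous in $x_i$ and locally bounded.

If there are several minimal geodesics, any of them may be used. Accordingly, a *closed-loop solution* is a locally absolutely continuous function that satisfies (1) and (9), at almost every time, for some choice of minimal geodesics. If minimal geodesics are unique, (9) is single-valued and continuous in $x_i$.

The *data* of node $j$ are $f_j$, $B_j$, $M_j$ and its list of neighbours.

**Theorem 1.** *Let $M$ be admissible with rate $\lambda$, let $\varepsilon\in(0,\lambda)$, and let $r\in\{2,4\}$. There exist continuous nondecreasing functions $\kappa_i:[0,\infty)\to[1,\infty)$ with the following property. Take any target and any $t_0\ge0$, and set $\beta_i(t)=\max_{0\le s\le t}\ell_i^r(x^*(s))$. Suppose that, for all $i$, all $x_i$ and all $t\ge t_0$,*

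$$g_i(t,x_i)\ge\kappa_i\big(\mathtt{dist}(x_i^*(t),x_i)+|u_i^*(t)|+\beta_i(t)\big). \tag{10}$$

*Then a closed-loop solution starts from every state at time $t_0$. Every such solution extends to $[t_0,\infty)$ and satisfies*

$$\mathtt{dist}(x^*(t),x(t))\le(1+\varepsilon)\,e^{-(\lambda-\varepsilon)(t-t_0)}\,\mathtt{dist}(x^*(t_0),x(t_0)). \tag{11}$$

*For $r=4$, the function $\kappa_i$ depends only on $\lambda$, $\varepsilon$ and the data of the nodes in $\mathscr N_4(i)$. For $r=2$, it depends only on $\lambda$, $\varepsilon$, $N$ and the data of the nodes in $\mathscr N_2(i)$.*

*Proof.* The proof has six steps. The first two derive inequalities from (5). The third constructs the Lyapunov function, and the fourth defines the gains. The last two prove (11) and the existence of solutions.

Fix $\eta\in(0,\min\{\lambda,\frac12\})$, depending only on $\lambda$ and $\varepsilon$, such that

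$$\mu:=(\lambda-\eta)(1-2\eta)^2-4\eta\ge\lambda-\varepsilon,\qquad(1-\eta)^{-1}\le1+\varepsilon .$$

The *continuous majorant* of a nondecreasing function $h$ is $s\mapsto\int_s^{s+1}h$. This convention, and the use of optimal constants below, make each auxiliary function depend only on the stated data.

*First step: local multipliers exist.* The claim is that there are nondecreasing functions $R_i\ge0$, determined by $\lambda$, $\eta$ and the data in $\mathscr N_2(i)$, such that

$$Q_f(x,\delta)\le-(\lambda-\eta)\|\delta\|^2+\sum_iR_i(\ell_i^2(x))\,|B_i^\top M_i\delta_i|^2\qquad\text{for all }x,\delta. \tag{12}$$

Put $v_i=M_i^{1/2}\delta_i$, $C_i=B_i^\top M_i^{1/2}$ and $v_{[k]}=(v_j)_{j\in\mathscr N_1(k)}$. Splitting (3) into its block rows gives

$$Q_f(x,\delta)+\lambda\|\delta\|^2=\sum_kv_{[k]}^\top G_k(x)v_{[k]},$$

where $G_k$ is smooth, symmetric and depends only on the states in $\mathscr N_1(k)$. Let $L_k(s)$ be the least number $L\ge1$ such that

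$$|G_k(\hat x)|\le L,\qquad|G_k(x)-G_k(\hat x)|\le Lh$$

whenever $\ell_k^1(x)\le s$ and $\max_{j\in\mathscr N_1(k)}|\hat x_j-x_j|\le h\le1$. Set

$$\eta_k=\frac{\eta}{|\mathscr N_2(k)|},\qquad\theta_i(s)=\min_{k\in\mathscr N_1(i)}\frac{\eta_k}{4L_k(s)} .$$

Let $\tau_i(s)$ be the largest $\tau\in(0,1]$ with the following property. If $\mathtt{dist}(0,x_i)\le s$, $|e|=1$ and $|C_i(x_i)e|<\tau$, then there are a point $\hat x_i$ and a unit vector $\hat e$ with

$$C_i(\hat x_i)\hat e=0,\qquad|\hat x_i-x_i|\le\theta_i(s),\qquad|\hat e-e|\le\theta_i(s).$$

Such a $\tau$ exists. Otherwise, by compactness, a sequence of counterexamples would converge to a pair with $C_i(\hat x_i)\hat e=0$, and this pair would serve for all late terms of the sequence. The function $\tau_i$ is nonincreasing.

Fix $(x,v)$, put $\sigma_i=\ell_i^2(x)$, and let

$$I=\{i:\ |C_i(x_i)v_i|\ge\tau_i(\sigma_i)|v_i|\}.$$

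For $i\in I$, take $\hat x_i=x_i$ and $\hat v_i=0$. For $i\notin I$, apply the property above to $e=v_i/|v_i|$ with $s=\sigma_i$, and take $\hat v_i=|v_i|\hat e$. Then $C_i(\hat x_i)\hat v_i=0$ for all $i$, so (5) gives $\sum_k\hat v_{[k]}^\top G_k(\hat x)\hat v_{[k]}\le0$.

Fix $k$, and put $L=L_k(\ell_k^1(x))$ and $J_k^2=\sum_{j\in I\cap\mathscr N_1(k)}|v_j|^2$. Every $j\in\mathscr N_1(k)$ has $\sigma_j\ge\ell_k^1(x)$, and hence $\theta_j(\sigma_j)\le\eta_k/(4L)$. Since $|\hat v_{[k]}|\le|v_{[k]}|$,

$$\begin{aligned}
v_{[k]}^\top G_k(x)v_{[k]}-\hat v_{[k]}^\top G_k(\hat x)\hat v_{[k]}
&\le\tfrac{\eta_k}4|v_{[k]}|^2+2L|v_{[k]}|\big(\tfrac{\eta_k}{4L}|v_{[k]}|+J_k\big)\\
&\le\eta_k|v_{[k]}|^2+4L^2J_k^2/\eta_k .
\end{aligned}$$

If $k\in\mathscr N_1(j)$, then $\mathscr N_1(j)\subset\mathscr N_2(k)$. Hence $\sum_k\eta_k|v_{[k]}|^2\le\eta|v|^2$. Summing over $k$ and using the definition of $I$ proves (12) with

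$$R_i(s)=\tau_i(s)^{-2}\sum_{k\in\mathscr N_1(i)}4L_k(s)^2/\eta_k .$$

*Second step: an estimate along a shifted geodesic.* Fix points $x^*$ and $x$, and let $d\in\mathbb R^N$ have entries $d_i=\mathtt{dist}(x_i^*,x_i)$. Let $\gamma_i:\mathbb R\to\mathbb R^{n_i}$ be any unit-speed geodesic with $\gamma_i(0)=x_i^*$ and $\gamma_i(d_i)=x_i$. Denote its momentum by $p_i$, and put $P_i=\max_{|s|\le d_i}|p_i(s)|$. For $a\in\mathbb R^N$, define

$$\gamma(a)=(\gamma_1(a_1),\dots,\gamma_N(a_N)),\qquad F_i(a)=\gamma_i'(a_i)^\top M_i(\gamma_i(a_i))\,f_i(\gamma(a)).$$

The claim is that there are continuous nondecreasing functions $\Omega_i\ge1$, determined by the data in $\mathscr N_2(i)$, with the following property. If $0\le w_i\le2d_i$ for all $i$ and $y=d-w$, then

$$\begin{aligned}
w^\top(F(d)-F(0))\le{}&-(\lambda-\eta)|w|^2+\sum_iR_i\Big(\ell_i^2(x^*)+\max_{j\in\mathscr N_2(i)}d_j\Big)w_i^2P_i^2\\
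&+|w|\Big(\sum_i\Omega_i\big(\ell_i^2(x^*)+|y_i|\big)^2y_i^2\Big)^{1/2}.
\end{aligned} \tag{13}$$

The curve $c(s)=\gamma(y+sw)$, $s\in[0,1]$, is a geodesic of $M$. It satisfies $\|c'\|=|w|$ and $B_i^\top M_ic_i'=w_ip_i(y_i+sw_i)$, and $|y_i+sw_i|\le d_i$. By (4),

$$w^\top(F(d)-F(y))=\int_0^1Q_f(c,c')\,ds .$$

By (12), this integral is at most the first line of the right-hand side of (13).

It remains to bound $F(y)-F(0)$. By the geodesic equation, $\sum_j|\partial F_i/\partial a_j|$ is a continuous function of the points $\gamma_j(a_j)$ and the unit tangents $\gamma_j'(a_j)$, $j\in\mathscr N_1(i)$. Maximize it over all unit tangents and all points within distance $s$ of the origin. Let $\Lambda_i(s)$ be the continuous majorant of this maximum.

Let $j$ maximize $|y_j|$ over $\mathscr N_1(i)$. Since $\ell_i^1\le\ell_j^2$, integration along the segment from $0$ to $y$ gives

$$|F_i(y)-F_i(0)|\le\Lambda_i\big(\ell_j^2(x^*)+|y_j|\big)|y_j| .$$

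The Cauchy–Schwarz inequality now gives (13) with $\Omega_j=1+\sum_{i\in\mathscr N_1(j)}\Lambda_i$.

*Third step: the Lyapunov function.* Let $\omega_i:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, and put $\nu_j=|\mathscr N_2(j)|$. For $j\in\mathscr N_2(i)$, define

$$\psi_{ij}(s)=\begin{cases}\dfrac{\nu_j}{\eta}\displaystyle\int_0^{2s}(\omega_i+\omega_j),&r=4,\\[3mm]\dfrac{\sqrt N}{\eta}\displaystyle\int_0^{2s}\omega_i,&r=2.\end{cases} \tag{14}$$

The claim is that there is a Lipschitz function $U$ on $[0,\infty)^N$ that does not increase when the $\omega_i$ are increased, and that satisfies

$$(1-\eta)U(d)\le|d|\le U(d). \tag{15a}$$

Moreover, let $d(t)$ be an absolutely continuous curve in $[0,\infty)^N$. At almost every $t$, there are $\chi\in(0,1]$ and a vector $w$ with $0\le w_i\le2d_i$ such that, with $y=d-w$,

$$\chi\,U\dot U=w^\top\dot d, \tag{15b}$$

$$\sum_i\omega_i(|y_i|)^2y_i^2\le\eta^2U^2, \tag{15c}$$

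$$w_i>0\ \Longrightarrow\ d_j\le\psi_{ij}(d_i)\quad\text{for all }j\in\mathscr N_2(i). \tag{15d}$$

*The case $r=4$.* The inverse $\alpha_{ij}=\psi_{ij}^{-1}$ is of class $\mathcal C^1$, with $\alpha_{ij}(0)=0$ and $0<\alpha_{ij}'\le1/(2\nu_j)$. Define $D\in[0,\infty)^N$ by

$$D_i=\max\Big\{d_i,\ \max_{j\in\mathscr N_2(i)}\alpha_{ij}(D_j)\Big\}, \tag{16}$$

and put $U=|D|$. The right-hand side of (16) is order-preserving in $D$ and is a contraction in the maximum norm. Thus $D$ exists, is unique, is Lipschitz in $d$, and does not increase when the $\omega_i$ are increased.

Fix an interior time at which $d$, $D$ and $U$ are differentiable. Call $i$ a *root* if $D_i=d_i$. For any other node $i$, choose a *parent* $\pi(i)\in\mathscr N_2(i)$ with $D_i=\alpha_{i\pi(i)}(D_{\pi(i)})$. Then $0<D_i<D_{\pi(i)}$, so the parent relation has no cycles. Node $j$ has at most $\nu_j$ children.

The functions $D_i-d_i$ and $D_i-\alpha_{ij}(D_j)$ are nonnegative at all times. Those that vanish at the chosen time therefore have zero derivative there. Hence $\dot D_i=\dot d_i$ for a root, and $\dot D_i=\alpha_{ij}'(D_j)\dot D_j$ for a child $i$ of $j$.

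In order of increasing $D_j$, define

$$\hat w_j=D_j+\sum_{i:\,\pi(i)=j}\alpha_{ij}'(D_j)\,\hat w_i .$$

By induction, each child has $\hat w_i\le2D_i$, and so

$$0\le\hat w_j-D_j\le\max_{i:\,\pi(i)=j}D_i\le D_j ,$$

where an empty maximum is zero. Set $w_j=\hat w_j$ for roots and $w_j=0$ otherwise. Then $0\le w_j\le2d_j$. Summing the identities

$$\hat w_j\dot D_j=D_j\dot D_j+\sum_{i:\,\pi(i)=j}\hat w_i\dot D_i$$

over all $j$ gives (15b) with $\chi=1$.

A node that is not a root has $|y_i|=d_i\le D_i$. A root $j$ has either $y_j=0$ or $|y_j|\le D_i$ for one of its children $i$. The left-hand side of (15c) is therefore at most

$$\Sigma:=\sum_{i\text{ not a root}}\big[D_i\,(\omega_i+\omega_{\pi(i)})(D_i)\big]^2 .$$

For a child $i$ of $j$, (14) gives $D_j=\psi_{ij}(D_i)\ge\frac{\nu_j}{\eta}D_i(\omega_i+\omega_j)(D_i)$. Hence

$$\Sigma\le\sum_j\nu_j(\eta D_j/\nu_j)^2\le\eta^2U^2,$$

which proves (15c). Also $|d|^2\le U^2\le|d|^2+\Sigma$, which gives (15a). A root $i$ satisfies $d_i\ge\alpha_{ij}(D_j)\ge\alpha_{ij}(d_j)$, which gives (15d).

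*The case $r=2$.* Now $\alpha_i=\psi_{ij}^{-1}$ does not depend on $j$, and $0<\alpha_i'\le\eta/(2\sqrt N)$. Replace (16) by $D_i=\max\{d_i,\alpha_i(|D|)\}$, and again put $U=|D|$. This map is order-preserving and is a contraction in the Euclidean norm, so $D$ has the same properties as before.

Set $w_i=d_i$ if $D_i=d_i$ (a root), and $w_i=0$ otherwise. A node that is not a root has $D_i=\alpha_i(U)$, and so $\omega_i(D_i)D_i\le\eta U/\sqrt N$. This gives (15a) and (15c). A root has $d_i\ge\alpha_i(U)\ge\alpha_i(d_j)$, which gives (15d). Finally, differentiating as before,

$$U\dot U=w^\top\dot d+\dot U\sum_{i\text{ not a root}}D_i\,\alpha_i'(U).$$

The last sum lies in $[0,\eta^2U/2]$, which gives (15b).

*Fourth step: the gains.* For $z\ge0$, put

$$S_i(z)=z+\frac{2z}{\eta}\times\begin{cases}\max_{j\in\mathscr N_2(i)}\nu_j\,(\Omega_i+\Omega_j)(2z+1),&r=4,\\ \sqrt N\,\Omega_i(2z+1),&r=2.\end{cases}$$

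Let $\bar\kappa_i(z)$ be the least number $k\ge1$ such that

$$2R_i(S_i(z))\max_{|s|\le2z}|p(s)|^2+z\max_{|s|\le2z}|p'(s)|\le\eta+k\,|p(0)|^2 \tag{17}$$

holds for the momentum $p$ of every unit-speed geodesic $\gamma$ of $M_i$ with $\mathtt{dist}(0,\gamma(0))\le z$.

This number is finite. The initial conditions of these geodesics form a compact set, on which the left-hand side of (17) is continuous. By admissibility, the left-hand side vanishes where $p(0)=0$. Thus $|p(0)|$ is bounded away from zero on the compact subset where the left-hand side is at least $\eta$.

The function $\bar\kappa_i$ is nondecreasing. Let $\kappa_i$ be its continuous majorant. The dependence on the data stated in the theorem follows from that of $R_i$ and $\Omega_j$.

*Fifth step: decay.* Consider a closed-loop solution. Put $d_i(t)=\mathtt{dist}(x_i^*(t),x_i(t))$ and $z_i=d_i+|u_i^*|+\beta_i$. Apply the third step with

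$$\omega_j(s)=\Omega_j(\zeta_j(t)+s),\qquad\zeta_j(t)=1+\Big\lfloor\max_{0\le t'\le t}\ell_j^2(x^*(t'))\Big\rfloor .$$

The integers $\zeta_j$ are nondecreasing and jump finitely often on bounded intervals. At a jump, $U$ does not increase. It suffices to estimate $\dot U$ between jumps.

Fix a time at which (1), (8), (9) and (15) hold. In the second step, take as $\gamma_i$ the geodesic used in (9), parametrized with unit speed. If $d_i=0$, take any unit-speed geodesic starting at $x_i^*$; in this case $w_i=0$. For $d_i>0$, (8) gives

$$\dot d_i=F_i(d)-F_i(0)+(p_i(d_i)-p_i(0))^\top u_i^*-g_i\,d_i\,|p_i(d_i)|^2. \tag{18}$$

For both values of $r$, $\zeta_i\le1+\beta_i$. For $r=4$, also $\zeta_j\le1+\beta_i$ for every $j\in\mathscr N_2(i)$. Thus, whenever $w_i>0$, (14) and (15d) imply

$$\ell_i^2(x^*)+\max_{j\in\mathscr N_2(i)}d_j\le S_i(z_i).$$

In words, each node that contributes to $\dot U$ can bound its multiplier using its own information.

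Combine this bound with (13), (15c), (18), $\ell_i^2(x^*)\le\zeta_i$ and $w_i^2\le2w_id_i$:

$$\begin{aligned}
w^\top\dot d\le{}&-(\lambda-\eta)|w|^2+\eta|w|U\\
&+\sum_iw_id_i\Big[2R_i(S_i(z_i))P_i^2+z_i\max_{0\le s\le d_i}|p_i'(s)|-g_i|p_i(d_i)|^2\Big].
\end{aligned}$$

Since $\mathtt{dist}(0,x_i)\le z_i$, inequality (17) applies to the geodesic $\gamma_i(d_i+\cdot)$ with $z=z_i$. Together with (10) and $d_i\le z_i$, it shows that each bracket is at most $\eta$.

By (15c), $|y|\le\eta U$. With (15a), this gives $(1-2\eta)U\le|w|\le2U$. Consequently,

$$w^\top\dot d\le-(\lambda-\eta)|w|^2+2\eta|w|U\le-\mu U^2 .$$

Since $\mu>0$ and $\chi\le1$, (15b) gives $U\dot U\le-\mu U^2$. Hence

$$|d(t)|\le U(t)\le e^{-\mu(t-t_0)}U(t_0)\le(1-\eta)^{-1}e^{-\mu(t-t_0)}|d(t_0)| .$$

This proves (11) on the interval of existence.

*Sixth step: existence.* Fix an initial state, and divide an interval $[t_0,T]$ into $k$ equal parts. At the start of each part, let node $i$ choose any element of $\Xi(q_{i,k})$, where $q_{i,k}=(x_i^*,x_{i,k})$, and hold it during that part. Call the resulting step function $\xi_{i,k}$. The approximate state $x_{\cdot,k}$ is a Carathéodory solution of (1) with

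$$u_i=u_i^*-\sqrt{g_i(t,x_{i,k})}\;\varphi_{i,k},\qquad\varphi_{i,k}=\sqrt{g_i(t,x_{i,k})}\;B_i(x_{i,k})^\top\xi_{i,k}^1 .$$

The right-hand sides are locally bounded, uniformly in $k$. If $T-t_0$ is small, these solutions therefore exist on $[t_0,T]$ and are uniformly Lipschitz.

Along a subsequence, $x_{i,k}\to x_i$ uniformly and $\xi_{i,k}\to\xi_i$ weakly in $L^2$, for all $i$. Then $\varphi_{i,k}$ converges weakly to $\varphi_i=\sqrt{g_i}\,B_i^\top\xi_i^1$, and $x$ solves (1) with $u_i=u_i^*-\sqrt{g_i}\,\varphi_i$. Put $q_i=(x_i^*,x_i)$. By Mazur's lemma and the closed graph of $\Xi$, the vector $\xi_i(t)$ lies in the convex hull of $\Xi(q_i(t))$ for almost every $t$.

Summing (7) over the $k$ subintervals gives

$$\int_{t_0}^T|\varphi_{i,k}|^2\,dt\le E(q_{i,k}(t_0))-E(q_{i,k}(T))+\int_{t_0}^T\xi_{i,k}^\top h_{i,k}\,dt+O(1/k),$$

where $h_{i,k}=(\dot x_i^*,\ f_i(x_{\cdot,k})+B_i(x_{i,k})u_i^*)$ converges in $L^\infty$. By (8), applied to the limit curve, the right-hand side tends to $\int_{t_0}^T|\varphi_i|^2dt$.

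Thus $\varphi_{i,k}\to\varphi_i$ strongly in $L^2$, and almost everywhere along a subsequence. Since $\Xi$ is locally bounded with closed graph, for almost every $t$ there is $\tilde\xi\in\Xi(q_i(t))$ with $\varphi_i(t)=\sqrt{g_i}\,B_i^\top\tilde\xi^1$. So $x$ is a closed-loop solution.

By (11) and completeness, any solution on a bounded interval stays in a compact set. It is therefore Lipschitz, has a limit at the right endpoint, and can be continued. Maximal solutions are thus defined on $[t_0,\infty)$. ∎

The offline design can remain convex, since (5) and the Killing condition are linear constraints on $W=M^{-1}$ [3]. If multipliers satisfying (6) have been computed, the first step can be skipped by taking

$$R_i(s)=\tfrac12\max\{|\rho_i(x)|:\ell_i^1(x)\le s\}.$$

Under the Killing condition momenta are constant, so (17) holds with the explicit value $k=\max\{1,2R_i(S_i(z))\}$.

The first part of the next result extends the decentralized design of [1, Corollary 1] from compact sets to all initial conditions. The second part recovers the full rate $\lambda$.

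**Corollary 1.** *Under the assumptions of Theorem 1, the following statements hold.*

1. *Let $b\ge0$. The gains $g_i=\kappa_i(\mathtt{dist}(x_i^*,x_i)+b)$ give (11) for every target with $|u_i^*(t)|+\beta_i(t)\le b$ for all $i$ and $t$. The law (9) is then time-invariant and depends only on $(x_i,x_i^*,u_i^*)$.*
2. *There are continuous nondecreasing functions $\hat\kappa_i$, depending on the same data as $\kappa_i$, such that the gains $g_i=\hat\kappa_i(t+\mathtt{dist}(x_i^*,x_i)+|u_i^*|+\beta_i)$ give*

$$\mathtt{dist}(x^*(t),x(t))\le(1+\varepsilon)\,e^{-\lambda t}\,\mathtt{dist}(x^*(0),x(0))$$

*for every target, every initial condition and all $t\ge0$. If $M$ is bounded, this solves Problem 1 with $C=(1+\varepsilon)\sqrt{\overline m/\underline m}$.*

*Proof.* The first statement holds because $\kappa_i$ is nondecreasing.

For the second, choose $\varepsilon_k\in(0,\lambda)$, $k=0,1,\dots$, with $2\sum_k\varepsilon_k\le\log(1+\varepsilon)$. Let $\kappa_i^{(k)}$ be given by Theorem 1 for $\varepsilon_k$. Let $\hat\kappa_i$ be the continuous majorant of $s\mapsto\max_{k\le s}\kappa_i^{(k)}(s)$. For $t\ge k$, condition (10) holds with $\kappa_i^{(k)}$. Apply (11) on the successive intervals $[k,k+1]$. The factor accumulated in front of $e^{-\lambda t}$ is at most $\prod_k(1+\varepsilon_k)e^{\varepsilon_k}\le1+\varepsilon$.

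For a bounded metric, $\sqrt{\underline m}\,|x-x^*|\le\mathtt{dist}(x^*,x)\le\sqrt{\overline m}\,|x-x^*|$, which gives (2). ∎

## IV. Illustration

Consider the two-node network

$$\dot x_1=x_2^3+u_1,\qquad\dot x_2=-x_2, \tag{19}$$

and the following network on the path $1-2-3$:

$$\dot x_1=u_1,\qquad\dot x_2=-x_2+x_1x_3,\qquad\dot x_3=u_3. \tag{20}$$

For both, $M=I$ satisfies the Killing condition and (5) with $\lambda=1$, so Theorem 1 applies. They show that the factor $1+\varepsilon$ in (11) cannot be replaced by $1$, and that $r=2$ cannot be replaced by $r=1$.

**Proposition 2.**

1. *For (19) with the zero target, let $u_1=k(t,x_1)$ be locally bounded. There is an initial state from which $|x(t)|$ initially increases along every solution.*
2. *For (20), let $u_1=k(t,x_1,x_2)$ be locally bounded, where $k$ may depend on the entire targets of nodes 1 and 2 but not on that of node 3. However $u_3$ is chosen, there is no constant $C$ such that, for all targets and initial states, a solution exists on $[0,1]$ with $|x(t)-x^*(t)|\le C|x(0)-x^*(0)|$.*

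*Proof.* For (19), $\frac{d}{dt}\frac12|x|^2=x_1x_2^3+x_1k(t,x_1)-x_2^2$. If $a$ is large, this is positive near $t=0$, $x=(1,a)$.

For (20), suppose that $C$ exists. Take $x^*\equiv(0,0,a)$, $u^*\equiv0$ and $x(0)=(1,0,a)$, with $a>C$. The function $k$ does not depend on $a$. On $[0,1]$ one has $|x_1|,|x_2|\le C$ and $x_3\ge a-C$. Hence $|u_1|\le K$ for some $K\ge1$ independent of $a$.

On $[0,1/(2K)]$ it follows that $x_1\ge\frac12$, and so $\dot x_2\ge(a-C)/2-C$. For large $a$ this gives $x_2(1/(2K))>C$, a contradiction. ∎

These networks also show that the hypotheses of Theorem 1 are strictly weaker than the earlier ones. Their nodes are scalar, so minimal geodesics are unique and the controllers of [1], [2] are smooth.

For (20), no bounded metric satisfies the hypotheses of [1, Theorem 1], or those of [2, Theorem 1] with communication between neighbours. If one did, the resulting controller would have overshoot $\sqrt{\overline m/\underline m}$ for all targets, contradicting Proposition 2.

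For (19), no bounded metric satisfies the condition of [2] without communication. The Killing condition makes $M_1$ constant. With a differential gain $K(x_1)$, the condition then reads

$$\begin{bmatrix}2M_1(K(x_1)+\lambda)&3M_1x_2^2\\3M_1x_2^2&-x_2M_2'-2(1-\lambda)M_2\end{bmatrix}\prec0 .$$

At $x_1=0$, the determinant gives $x_2M_2'+2(1-\lambda)M_2\ge ax_2^4$ for some constant $a>0$. This is impossible if $M_2$ is bounded.

The mechanism of Theorem 1 can be checked by hand on (19). For the zero target, take

$$u_1=-(1+x_1^2/\varepsilon^3)\,x_1,\qquad U^2=\max\{|x_1|,\varepsilon|x_2|\}^2+x_2^2 .$$

Where $|x_1|<\varepsilon|x_2|$, the gain may be insufficient, but $U$ does not depend on $x_1$. Elsewhere, $\frac d{dt}|x_1|\le-|x_1|$. Hence $\dot U\le-U$ almost everywhere, and $|x(t)|\le\sqrt{1+\varepsilon^2}\,e^{-t}|x(0)|$ for every initial state.

## V. Conclusion & Perspectives

If a centralized controller can contract the distance of a complete sum-separable metric for network (1), then a controller that exchanges no state measurements achieves the same global estimate, up to an arbitrarily small loss. Each node needs only a scalar bound on nearby targets in addition to its own state and target.

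Three questions are left open. The first is whether the optimal radius $r=2$ can be combined with gains that do not depend on $N$. The second is whether the running maximum $\beta_i$ can be replaced by the current size of the nearby targets. The third is how small the gains can be made, which matters under input saturation.
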